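# A Short Proof and a Corrected Rate for a Mini-Batch Algorithm with Adaptive Learning Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi, Shuib and Alwadood (2026) state that their mini-batch algorithm mS2GD-PDSBB converges linearly in expectation, at a rate that tends to $1/b$ for long inner loops, where $b$ is the mini-batch size. That rate is false, so the theorem cannot be proved as printed. We give a counterexample within their own class of regularized logistic problems. We then prove linear convergence of the unmodified algorithm with a corrected explicit rate, under an upper bound on the initial step size that cannot be dropped. The proof is short and self-contained. It compares the inner iterates with a point between the snapshot and the minimizer, so that the variance term cancels at every step. The same argument gives the printed rate when the step sizes have the value substituted in the published proof, and it sharpens the fixed-step theorem for mS2GD.

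Keywords: Adaptive step size; convergence rate; counterexample; mS2GD algorithm

## INTRODUCTION

Training a regularized classifier leads to the problem

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

with $n\ge2$. Shi, Shuib and Alwadood (2026) take the logistic losses $f_i(w)=\log(1+\exp(-b_ia_i^Tw))$ and the regularizer

$$R(w)=\frac{\lambda_2}{2}\|w\|^2+\lambda_1\|w\|_1,\qquad \lambda_1,\lambda_2\ge0.\tag{2}$$

We keep (2) and allow any smooth convex losses. Throughout, $L$ is a Lipschitz constant of every $\nabla f_i$, $\mu$ is the strong convexity constant of $P$, and $w_*$ is the minimizer. The maximal inner loop length is $m$, the mini-batch size is $b$, and

$$\delta(w)=P(w)-P(w_*),\qquad \alpha=\frac{n-b}{b(n-1)}.$$

Johnson and Zhang (2013) introduced the Stochastic Variance Reduced Gradient (SVRG) method, and Xiao and Zhang (2014) extended it to (1). Konečný et al. (2016) analyzed mini-batch semi-stochastic gradient descent (mS2GD). For a fixed step size $\eta\le1/L$ with $4L\alpha\eta<1$, their factor per epoch is

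$$\rho(\eta)=\frac{1}{m\mu\eta(1-4L\alpha\eta)}+\frac{4L\alpha\eta(m+1)}{m(1-4L\alpha\eta)}.\tag{3}$$

The shortest proof of (3) known to us is that of Fareed and Lodhi (2026) for $b=1$, which uses Young's inequality as in Allen-Zhu and Yuan (2016). The proofs of (3) split the variance at $w_*$, bound it by two objective gaps using the optimality condition, and absorb one gap after shifting the summation index. The result says nothing when $m\mu\eta\le1$. Sebbouh et al. (2019) allow any loop length for a modified SVRG. Tan et al. (2016) treat the step size of Barzilai and Borwein (1988) (BB) for smooth problems, with $m$ at least of order $(L/\mu)^2$.

Shi, Shuib and Alwadood (2026) equip mS2GD with the Positive Defined Stabilized Barzilai-Borwein (PDSBB) step size. Their Theorem 1 asserts that, if $4L\alpha b/(m\mu)<1$ and $m$ is sufficiently large, the snapshots $\tilde w_k$ satisfy

$$E\,\delta(\tilde w_k)\le\rho^k\delta(\tilde w_0),\qquad \rho=\rho\Big(\frac{b}{m\mu}\Big)<1.\tag{4}$$

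Their proof replaces $\eta_k$ by its upper bound $b/(m\mu)$ in the nonpositive term $-2\eta_kE\,\delta(w_{t+1})$, where a lower bound is required. Proposition 1 below shows that (4) itself fails. A correct proof must bound the step sizes from below and must still give a contraction when $m\mu\eta_k$ is small. Table 1 compares the available analyses.

TABLE 1. Gap analysis of the convergence proofs

| No | Authors | Step size | Nonsmooth $R$ | Variance split at $w_*$ | Covers $m\mu\eta\le1$ |
|---|---|---|---|---|---|
| 1 | Xiao & Zhang (2014) | Fixed | Yes | Yes | No |
| 2 | Konečný et al. (2016) | Fixed | Yes | Yes | No |
| 3 | Tan et al. (2016) | BB | No | Yes | Yes |
| 4 | Fareed & Lodhi (2026) | Fixed | Yes | Yes | No |
| 5 | This paper | Fixed or PDSBB | Yes | No | Yes |

Our proof combines known ingredients. The variance bound is that of Allen-Zhu (2017), with the sampling factor $\alpha$ of Konečný et al. (2016). Cancelling it against a weight on the snapshot is the mechanism of Katyusha (Allen-Zhu 2017) and MiG (Zhou, Shang & Cheng 2018), which build that weight into the algorithm. Nesterov (2013) used comparison points on the segment to the minimizer, and Allen-Zhu (2018) compared an SVRG epoch with an arbitrary point. Our observation, which we have not seen elsewhere, is that the cancellation already occurs when the weight is placed in the comparison point alone.

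The next section gives the algorithm and the convergence proof. The third section contains the counterexamples, and the last section concludes.

## MATERIALS AND METHODS

### MS2GD-PDSBB ALGORITHM

**Algorithm 1: mS2GD-PDSBB** (Shi, Shuib & Alwadood 2026)

Given $m\ge1$, $b\in\{1,\dots,n\}$, $\eta_0>0$, $\varepsilon>0$ and $\tilde w_0$, perform the following epoch for $k=0,1,\dots$

1. Compute $\nabla F(\tilde w_k)$ and select $g'_k\in\partial P(\tilde w_k)$.
2. If $k>0$, put $s=\tilde w_k-\tilde w_{k-1}$, $y=g'_k-g'_{k-1}$ and
$$\eta_k=\begin{cases}\dfrac bm\,\dfrac{\|s\|^2}{s^Ty},& s^Ty>\varepsilon,\\[2mm] \dfrac1k\sum_{j=0}^{k-1}\eta_j,&\text{otherwise.}\end{cases}$$
3. Put $w_0=\tilde w_k$ and draw $t_k\in\{1,\dots,m\}$.
4. For $t=0,\dots,t_k-1$, draw a subset $I_t\subseteq\{1,\dots,n\}$ of size $b$ and put
$$G_t=\nabla F(\tilde w_k)+\frac1b\sum_{i\in I_t}\big(\nabla f_i(w_t)-\nabla f_i(\tilde w_k)\big),\qquad w_{t+1}=\operatorname{prox}_{\eta_kR}(w_t-\eta_kG_t).$$
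5. Put $\tilde w_{k+1}=w_{t_k}$.

We use the following conventions.

a) The proximal map is $\operatorname{prox}_{\eta R}(z)=\arg\min_v\{\frac12\|v-z\|^2+\eta R(v)\}$.

b) All draws are uniform and independent. We may therefore generate all of $w_1,\dots,w_m$ first and draw $t_k$ afterwards.

c) A step size given by the first case of step 2 is called a BB step.

**Assumption 1** Each $f_i$ is convex and has an $L$-Lipschitz gradient. In particular,
$$0\le f_i(v)-f_i(w)-\nabla f_i(w)^T(v-w)\le\frac L2\|v-w\|^2,$$
and the same holds for $F$.

**Assumption 2** The function $P$ is $\mu$-strongly convex. In particular, $\delta(w)\ge\frac\mu2\|w-w_*\|^2$, and $s^Ty\ge\mu\|s\|^2$ in step 2.

These are the assumptions of the source paper, where convexity of the $f_i$ comes from the choice of the logistic loss.

In the two lemmas we fix an epoch with snapshot $\tilde w$ and step size $\eta$. We write $E_t$ for expectation over $I_t$ given the past, and put
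$$\ell_t(v)=F(w_t)+\nabla F(w_t)^T(v-w_t),\qquad D_t=F(\tilde w)-\ell_t(\tilde w)\ge0,\qquad \Delta_t=G_t-\nabla F(w_t).$$

**Lemma 1** We have $E_t\Delta_t=0$ and $E_t\|\Delta_t\|^2\le2L\alpha D_t$.

*Proof* Let $z_i=\nabla f_i(w_t)-\nabla f_i(\tilde w)$ and $e_i=z_i-\frac1n\sum_jz_j$, so that $\Delta_t=\frac1b\sum_{i\in I_t}e_i$. Since $\sum_ie_i=0$, we have $E_t\Delta_t=0$ and $\sum_{i\ne j}e_i^Te_j=-\sum_i\|e_i\|^2$. Hence
$$E_t\|\Delta_t\|^2=\frac1{b^2}\Big(\frac bn-\frac{b(b-1)}{n(n-1)}\Big)\sum_i\|e_i\|^2=\frac\alpha n\sum_i\|e_i\|^2\le\frac\alpha n\sum_i\|z_i\|^2.$$
The function $\psi_i(v)=f_i(v)-f_i(w_t)-\nabla f_i(w_t)^T(v-w_t)$ is nonnegative, and its gradient is $L$-Lipschitz and equals $-z_i$ at $\tilde w$. Thus
$$0\le\psi_i(\tilde w+z_i/L)\le\psi_i(\tilde w)-\frac{\|z_i\|^2}{2L}.$$
The mean of the numbers $\psi_i(\tilde w)$ is $D_t$, which gives the bound. ∎

**Lemma 2** If $2L\eta\le1$ and $0\le\theta\le1-2L\alpha\eta$, then the next snapshot $\tilde w^+$ satisfies
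$$E\,\delta(\tilde w^+)\le\Big(1-\theta+\frac{\theta^2}{m\mu\eta}\Big)\delta(\tilde w).$$

*Proof* Let $u=(1-\theta)\tilde w+\theta w_*$. The point $w_{t+1}$ minimizes the $(1/\eta)$-strongly convex function
$$\varphi(v)=\ell_t(v)+R(v)+\Delta_t^T(v-w_t)+\frac{\|v-w_t\|^2}{2\eta},$$
so
$$\varphi(w_{t+1})+\frac{\|w_{t+1}-u\|^2}{2\eta}\le\varphi(u).\tag{5}$$
For the left side, put $x=w_{t+1}-w_t$. Assumption 1 and $L/2\le1/(4\eta)$ give
$$\varphi(w_{t+1})\ge P(w_{t+1})+\Delta_t^Tx+\frac{\|x\|^2}{4\eta}\ge P(w_{t+1})-\eta\|\Delta_t\|^2.\tag{6}$$
For the right side, the convex function $\ell_t+R$ equals $P(\tilde w)-D_t$ at $\tilde w$ and is at most $P(w_*)$ at $w_*$. Therefore
$$E_t\varphi(u)\le P(w_*)+(1-\theta)\big(\delta(\tilde w)-D_t\big)+\frac{\|w_t-u\|^2}{2\eta}.\tag{7}$$
By Lemma 1, $\eta E_t\|\Delta_t\|^2\le(1-\theta)D_t$. The variance thus cancels when (5)–(7) are combined:
$$E_t\,\delta(w_{t+1})\le(1-\theta)\delta(\tilde w)+\frac{\|w_t-u\|^2-E_t\|w_{t+1}-u\|^2}{2\eta}.$$
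Take expectations and average over $t=0,\dots,m-1$. The left side becomes $E\,\delta(\tilde w^+)$, the distances telescope, and $\|w_0-u\|^2=\theta^2\|\tilde w-w_*\|^2\le2\theta^2\delta(\tilde w)/\mu$. ∎

**Theorem 1** Let Assumptions 1 and 2 hold, and put
$$H=\max\Big\{\eta_0,\frac b{m\mu}\Big\},\qquad \Lambda=\Big(\sqrt{L+\lambda_2}+2\lambda_1\sqrt{d/\varepsilon}\Big)^2,\qquad r=\mu\min\Big\{m\eta_0,\frac b\Lambda\Big\}.$$
If $2LH\le1$ and $4L\alpha H\le1$, then mS2GD-PDSBB converges linearly in expectation:
$$E\,\delta(\tilde w_k)\le\sigma^k\delta(\tilde w_0),\qquad \sigma=\min\Big\{1-\frac{\min\{r,1\}}4,\ \ \frac1r+2L\alpha H\Big\}<1.\tag{8}$$
The same holds for any other constant $r>0$ such that $m\mu\eta_k\ge r$ almost surely for all $k$.

*Proof* A BB step equals $b/(mq)$, where $q=s^Ty/\|s\|^2\ge\mu$. Subgradients of $\|\cdot\|_1$ have norm at most $\sqrt d$, and the test $s^Ty>\varepsilon$ gives $1/\|s\|<\sqrt{q/\varepsilon}$. Hence
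$$q\le L+\lambda_2+\frac{2\lambda_1\sqrt d}{\|s\|}\le L+\lambda_2+2\lambda_1\sqrt{d/\varepsilon}\,\sqrt q .$$
It follows that $q\le\Lambda$: this is clear if $q\le L+\lambda_2$, and otherwise we divide by $\sqrt q$. Every step size is $\eta_0$, a BB step, or a mean of earlier step sizes, so by induction
$$\frac r{m\mu}\le\eta_k\le H\quad\text{for all }k.\tag{9}$$
The step size $\eta_k$ is determined before the draws of epoch $k$. Applying Lemma 2 conditionally on the earlier epochs gives
$$E\,\delta(\tilde w_{k+1})\le\Big(1-\theta+\frac{\theta^2}r\Big)E\,\delta(\tilde w_k)\qquad\text{for }0\le\theta\le1-2L\alpha H.$$
The choices $\theta=\min\{r,1\}/2$ and $\theta=1-2L\alpha H$ give the two bounds in (8). Only (9) was used about $r$, which proves the last assertion. ∎

This completes the convergence proof. Three remarks relate it to the published statements.

a) *Hypotheses.* The published proof tacitly uses $\eta_0\le b/(m\mu)$. In that case our conditions read $4L\alpha b/(m\mu)\le1$ and $m\ge2bL/\mu$, so they follow from the printed condition once $m$ is sufficiently large. We do not need $\rho<1$. In particular $b=1$ is covered, although $\rho>1$ there.

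b) *Step sizes up to $1/L$.* The conditions $2L\eta\le1$ and $2LH\le1$ can be relaxed to $L\eta\le1$ and $LH\le1$ with the auxiliary point of Xiao and Zhang (2014). Let $\varphi_0$ be $\varphi$ without its $\Delta_t$ term, let $\bar w$ minimize $\varphi_0$, and redefine $\varphi(v)=\varphi_0(v)+\Delta_t^T(v-\bar w)$. Since $\bar w$ does not depend on $I_t$, (5) and (7) are unchanged. Put $e=w_{t+1}-\bar w$. Adding the strong convexity inequalities of $\varphi$ and $\varphi_0$ at their minimizers gives $\|e\|^2/\eta\le-\Delta_t^Te$, so $\|e\|\le\eta\|\Delta_t\|$. As $\varphi_0\ge P$ when $L\eta\le1$, we again obtain $\varphi(w_{t+1})\ge P(w_{t+1})-\eta\|\Delta_t\|^2$.

c) *Rates.* Let $\eta_0\le b/(m\mu)$ and $c=4L\alpha b/(m\mu)<1$. If all step sizes are at least $(1-c)b/(m\mu)$, then (8) gives
$$\sigma\le\frac1{b(1-c)}+\frac c2\le\rho .$$
So (4) holds in this case, which includes the value $\eta_k=b/(m\mu)$ substituted in the published proof. Moreover, the lemmas apply to any proper closed convex $R$. For a fixed step size, Lemma 2 and remark b) give the factor $1/(m\mu\eta)+2L\alpha\eta\le\rho(\eta)$. This proves (3) over its whole range, with a strict improvement when $b<n$.

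### COMPLEXITY ANALYSIS

An epoch uses at most $n+2bm$ component gradients. Take $m=\lceil\max\{2b,4\}L/\mu\rceil$ and $b/(m\Lambda)\le\eta_0\le b/(m\mu)$. Since $\alpha b\le1$, Theorem 1 applies with $r=b\mu/\Lambda$. For $0<\gamma<1$, the accuracy $E\,\delta(\tilde w_k)\le\gamma\,\delta(\tilde w_0)$ is therefore reached within
$$(n+2bm)\Big\lceil4\max\Big\{1,\frac{\Lambda}{b\mu}\Big\}\log\frac1\gamma\Big\rceil$$
gradient evaluations. When $\lambda_1=0$, we have $\Lambda=L+\lambda_2$ and this bound does not depend on $\varepsilon$.

## RESULTS AND DISCUSSION

Theorem 1 differs from the printed claim in restricting $\eta_0$ and in changing the rate. This section shows that neither change can be avoided.

First, take $d=1$, $f_i(w)=w^2/2$, $R=0$, $0<4\tilde w_0^2\le\varepsilon$ and $\eta_0\le2$. A step of size $\eta_0$ multiplies the iterate by $1-\eta_0$. Hence $s^Ty\le\varepsilon$ throughout, and every step size equals $\eta_0$. For $\eta_0=2$ the objective never decreases, whatever $m$ is, so some upper bound on $\eta_0$ is needed. For $r=m\eta_0<1/2$, each epoch multiplies $\delta$ by at least $(1-\eta_0)^{2m}\ge1-2r$. Thus the factor $1-r/4$ in (8) is sharp up to the constant in front of $r$.

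Second, the printed rate fails for the problem class of the source paper, even when $\eta_0=b/(m\mu)$. Early BB steps taken in a region of high curvature lower the mean step size, and the algorithm then keeps this mean in a region of low curvature.

**Proposition 1** Let $1\le b\le n$ and $0<\tau<1$. There are a logistic problem (1)–(2) with $\lambda_1,\lambda_2>0$, a point $\tilde w_0$ and a threshold $\varepsilon$ such that, for all sufficiently large $m$ and every $\eta_0\in(0,b/(m\mu)]$,
$$\tau^{-k}E\,\delta(\tilde w_k)\to\infty\quad\text{as }k\to\infty.$$

For $b\ge2$ we have $\rho\to1/b\le1/2$ as $m\to\infty$. Taking $\tau=3/4$ therefore disproves (4), even with an extra constant factor.

*Proof* Choose an integer $K\ge200$ such that
$$\beta=1-\frac{11b(3+\log K)}K>\sqrt\tau .$$
Take $d=1$, $f_i(w)=\log(1+e^{-w})$ for all $i$, and
$$\lambda_1=\lambda_2=\mu=\frac1K,\qquad L=\frac14,\qquad \tilde w_0=1,\qquad \varepsilon=\frac1{40K^2},\qquad m\ge2bK^2.$$
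The components coincide, so the trajectory depends only on the lengths $t_k$.

With $p(w)=1/(1+e^w)$, we have for $w>0$
$$-P'(w)=p(w)-\frac{1+w}K,\qquad P''(w)=p(w)(1-p(w))+\frac1K.$$
Since $p(1)<0.27$ and $p(2)>0.119$, both $-P'$ and $P''$ exceed $1/10$ on $[1,2]$, and both are at most $1/3$ on $[1,w_*]$. Also $2<w_*<\log K$.

An inner step from $w\in[1,w_*)$ gives
$$w^+=w-\frac{\eta P'(w)}{1+\eta\mu},\qquad w_*-w^+=\Big(1-\frac{\eta P''(\xi)}{1+\eta\mu}\Big)(w_*-w)\tag{10}$$
for some $\xi\in(w,w_*)$. By (9), $\eta\le bK/m\le1/(2K)$. So the iterates increase, stay below $w_*$, and move by at most $1/(6K)$ per step. The bounds on $P''$ have two consequences.

(i) If an epoch stays in $[1,2]$ and moves by $s\ge1/(2K)$, then $sy>s^2/10\ge\varepsilon$. The next step size is then a BB step in $[3b/m,10b/m]$.

(ii) If an epoch moves by $s\le1/(6K)$, then $sy\le s^2/3<\varepsilon$. The next step size is then the mean of the earlier ones.

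We now prescribe finitely many lengths $t_k$.

*Lowering the mean.* If $\eta_0\le11b/m$, put $J=0$. Otherwise put $J=K$, and end each of the epochs $0,\dots,K-1$ as soon as it has moved by at least $1/(2K)$. Each then moves by less than $1/K$, so all of them stay in $[1,2]$. These lengths are at most $m$. Indeed, $\eta_k\ge3b/m$ by (i) and induction, and a step from $[1,2]$ moves by at least $\eta_k/20$, so $m$ such steps would move by at least $3/20$. By (i), the mean of $\eta_0,\dots,\eta_K$ is at most $(K+10K)b/((K+1)m)$. In both cases, the mean $\hat\eta$ of $\eta_0,\dots,\eta_J$ is at most $11b/m$.

*Approaching the minimizer.* Starting with epoch $J$, prescribe $t_k=1$. Appending its mean to a list does not change the mean, so by (ii) the following step sizes all equal $\hat\eta$. By (10) and $P''\ge\mu$, there is an $N>J$ with $0<w_*-\tilde w_N\le1/(6K)$. Let $A$ be the event that $t_0,\dots,t_{N-1}$ take the prescribed values. Its probability is $m^{-N}$.

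*Slow convergence.* On $A$, every later epoch moves by at most $1/(6K)$, whatever its length. Hence $\eta_k=\hat\eta$ for all $k\ge N$. On $[\tilde w_N,w_*]$, using $|p'|\le1/4$ and $p(w_*)=(1+w_*)/K$,
$$P''\le p(w_*)+\frac1{24K}+\frac1K\le\frac{3+\log K}K.$$
By (10) and Bernoulli's inequality, each such epoch multiplies the distance to $w_*$ by at least $1-m\hat\eta(3+\log K)/K\ge\beta$. With $\tilde w_N$ denoting its value on $A$, we conclude that
$$E\,\delta(\tilde w_k)\ge m^{-N}\,\frac\mu2\,(w_*-\tilde w_N)^2\,\beta^{2(k-N)}\qquad(k\ge N).$$
Since $\beta^2>\tau$, the proposition follows. ∎

## CONCLUSION

The rate printed for mS2GD-PDSBB is false, and no rate below one that depends only on $b$ can replace it. The algorithm does converge linearly in expectation, at the rate (8), when the inner loop is long enough and the initial step size is not too large. The proof needs one variance bound, one telescoping inequality and a two-sided bound on the step sizes. Moving the comparison point toward the snapshot removes the splitting, index shift and absorption of the earlier proofs. It also gives a contraction for arbitrarily small step sizes, which the adaptive rule requires.

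## REFERENCES

Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. *Proceedings of the 49th ACM Symposium on Theory of Computing*. arXiv:1603.05953.

Allen-Zhu, Z. 2018. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.

Allen-Zhu, Z. & Yuan, Y. 2016. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. *Proceedings of the 33rd International Conference on Machine Learning*. pp. 1080-1089.

Barzilai, J. & Borwein, J.M. 1988. Two-point step size gradient methods. *IMA Journal of Numerical Analysis* 8(1): 141-148.

Fareed, K. & Lodhi, A. 2026. Variance reduction note 7: The convergence of Prox-SVRG. arXiv:2612.09832.

Johnson, R. & Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *Advances in Neural Information Processing Systems* 26.

Konečný, J., Liu, J., Richtárik, P. & Takáč, M. 2016. Mini-batch semi-stochastic gradient descent in the proximal setting. *IEEE Journal of Selected Topics in Signal Processing* 10(2): 242-255.

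Nesterov, Y. 2013. Gradient methods for minimizing composite functions. *Mathematical Programming* 140(1): 125-161.

Sebbouh, O., Gazagnadou, N., Jelassi, S., Bach, F. & Gower, R.M. 2019. Towards closing the gap between the theory and practice of SVRG. arXiv:1908.02725.

Shi, W., Shuib, A. & Alwadood, Z. 2026. A mini-batch algorithm with adaptive learning rate strategy. *Sains Malaysiana* 55(3): 491-501.

Tan, C., Ma, S., Dai, Y.-H. & Qian, Y. 2016. Barzilai-Borwein step size for stochastic gradient descent. *Advances in Neural Information Processing Systems* 29. pp. 685-693.

Xiao, L. & Zhang, T. 2014. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization* 24(4): 2057-2075.

Zhou, K., Shang, F. & Cheng, J. 2018. A simple stochastic variance reduced algorithm with fast convergence rates. *Proceedings of the 35th International Conference on Machine Learning*. arXiv:1806.11027.
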